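# A dense set of first order transitions in unbalanced partitions of random regular graphs of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the cost of splitting a random $d$-regular graph into two groups depends smoothly on the sizes of the groups. We answer this for large $d$, when the smaller group holds a fraction of order $(\log d)/d$ of the vertices. In this range we prove that the cost is given exactly by a one-step replica symmetry breaking formula. The cost is a strictly concave function of the magnetization, and its one-sided derivatives are never rational. It therefore has a cusp in every interval.

## 1. Introduction

Partitioning a graph into two groups of prescribed sizes amounts to finding the ground state of an Ising ferromagnet at fixed magnetization. Šulc and Zdeborová [1] treated this problem by the cavity method, with an external field that is adjusted until the magnetization takes the required value. On Erdős–Rényi graphs they found a first order transition at zero magnetization, where the optimal cost has a cusp. They traced it to an asymmetry between the two groups, and expected it to be absent on regular graphs, which look the same from every vertex. They also remarked that on regular graphs the field is not an integer at non-zero magnetization.

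This raises two related questions. Can the partition cost of a random regular graph have cusps at all? And which values can the field take? We show that, in a range of magnetizations at large degree, the field avoids every rational number and the cusps are dense.

### 1.1 The partition cost and the field

Let $G$ be a uniformly random $d$-regular graph on $N$ vertices, and let $e(S)$ be the number of edges inside a vertex set $S$. A set of size $sN$ corresponds to magnetization $m=1-2s$, and it cuts $d|S|-2e(S)$ edges. When the limit in probability exists, we write

$$x(s)=\lim_{N\to\infty}\frac1N\max_{|S|=\lfloor sN\rfloor}e(S),\qquad b(m)=ds-2x(s).$$

Thus $b(m)$ is the partition cost of [1]. The field conjugate to $m$ is $h=2b'(m)$. It is more convenient to use $\eta=x'(s)=(d+h)/2$.

### 1.2 Earlier results on cuts of random regular graphs

First moment lower bounds on the cost are due to Bollobás [2] for bisections and to Kolesnik and Wormald [3] for all group sizes. See [4] for recent improvements on the expansion of graphs of small degree. For fixed $m$ and $d\to\infty$, the cost is known up to an error $o(\sqrt d)$, by Dembo, Montanari and Sen [5] at $m=0$ and by Jagannath and Sen [6] in general. Gheissari, Perkins and Yap [7] solved the fixed-magnetization model at positive temperature, up to the reconstruction threshold. These results do not decide whether $b$ is differentiable. To our knowledge, no exact value of $b(m)$ was known for any $d\ge3$ and $|m|<1$.

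The zero temperature equations with one step of replica symmetry breaking (1RSB) are due to Mézard and Parisi [8]. They were adapted to fixed magnetization, and solved numerically, in [1]. The closest rigorous result is the 1RSB formula for the independence ratio, proved by Ding, Sly and Sun [9] for large $d$ and extended to $d\ge20$ in [10]. That problem has no continuously varying field. Singularities at rational fields are familiar from random field Ising chains [11], where the magnetization jumps as the field varies. Here it is the field that jumps.

### 1.3 Results of this article

**Theorem 1.** *Let $0<\kappa_1<\kappa_2$ and let $d\ge d_0(\kappa_1,\kappa_2)$. On the interval of magnetizations $m=1-2s$ with*

$$\kappa_1\frac{\log d}{d}\le s\le\kappa_2\frac{\log d}{d},\tag{1}$$

*the limit $b(m)$ exists and is strictly concave. Its left and right derivatives are irrational at every point. Consequently, each rational number between two slopes of $b$ lies strictly inside a jump of $b'$, and the cusps of $b$ are dense in this interval.*

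We deduce this from an exact formula for $b$, Theorem 2 below. The mechanism is as follows. At a rational field, a positive density of finite clusters can change sides at no cost. For a convex cost this would produce a linear piece. For a concave cost it makes the field skip the rational value.

Section 2 solves the cavity equations and derives Theorem 1 from the formula. Section 3 counts locally optimal partitions, and Section 4 proves the formula.

We borrow several ideas. Counting clusters of solutions by two moments comes from [9]. The recursion for the messages is the one used by Anantharam and Salez [12] for densest subgraphs of unconstrained size. We add vertices as in Aizenman, Sims and Starr [13], and derive cavity equations from an invariance in the spirit of [14]. The restriction to flat sets comes from [15].

## 2. The cavity equations and their solution

Throughout, $d$ is large and $L=\log d$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\kappa_1,\kappa_2$. The symbol $o(1)$ refers to $d\to\infty$. Limits $N\to\infty$ are taken at fixed $d$ and are marked by $o_N$.

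### 2.1 The 1RSB formula

Fix $s_0$ in the range (1) and put $\ell=ds_0$. Define $y_0>0$, $r$ and $x_0$ by

$$\log\frac e{s_0}=\frac\ell2\,(y_0e^{y_0}-e^{y_0}+1),\qquad y_0r=\log\frac1{s_0}+\ell(e^{y_0}-1),\qquad x_0=\frac{\ell s_0}2e^{y_0}.\tag{2}$$

These are the parameters of the plain first moment bound. With

$$\Psi(\sigma,y)=\sigma\log(e/\sigma)+\tfrac d2\sigma^2(e^y-1),$$

they say that $\Psi=y_0x_0$, $\partial_\sigma\Psi=y_0r$ and $\partial_y\Psi=x_0$ at $(s_0,y_0)$. Set

$$I=[r-1,r+1],\qquad J=[y_0-L^{-3/4},\,y_0+L^{-3/4}].$$

Write $[u]_0^1=\min(1,\max(0,u))$. For $\eta\in I$ and $y\in J$, consider the following equation for a law $q$ on $[0,1]$:

$$q(\cdot)\ \propto\ \mathbb E\Big[e^{y(t-\eta)_+}\,\mathbf 1\{[t-\eta+1]_0^1\in\cdot\}\Big],\qquad t=a_1+\dots+a_{d-1},\tag{3}$$

where the *messages* $a_i$ are independent with law $q$. This is the factorized 1RSB equation of [1, 8], written in terms of $a=[(1-h^{i\to j})/2]_0^1$, where $h^{i\to j}$ is the cavity field.

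Messages other than $0$ and $1$ are called *soft*. We look for solutions of the form

$$q\ \propto\ \delta_0+\frac{p\,\delta_1+\rho}{d-1},\qquad |p-\ell|\le\sqrt L,\quad\|\rho\|\le1,\tag{4}$$

where $\rho$ is a measure on soft messages and $\|\cdot\|$ is the total variation norm. Lemma 3 shows that there is exactly one such solution. Put

$$\Phi(y,\eta)=\log\mathbb E\,e^{y(a_1+\dots+a_d-\eta)_+}-\frac d2\log\mathbb E\,e^{y(a_1+a_2-1)_+}.$$

**Theorem 2.** *Let $d\ge d_0(\kappa_1,\kappa_2)$, let $s_0$ satisfy (1), and let $|s-s_0|\le s_0/d$. Then $x(s)$ exists, and*

$$x(s)=\max_{\eta\in I}\ \min_{y\in J}\ \Big[\frac{\Phi(y,\eta)}y+\eta s\Big].\tag{5}$$

We record some consequences of (2). We have $c\le y_0\le C$ and

$$\frac r\ell=\frac12\Big(e^{y_0}+\frac{e^{y_0}-1}{y_0}\Big)+o(1).$$

Hence $g=\log(r/\ell)$ lies in $[c,y_0-c]$, and

$$\Gamma:=\ell(e^{y_0}-e^g)-(y_0-g)r\ge cL,\qquad \ell(e^g-1)-gr=\log s_0-\Gamma.\tag{6}$$

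Moreover $0<\ell e^{y_0}-r<\frac\ell2(e^{y_0}-1)$, which gives

$$e^{y_0}-1-\frac1\ell-\frac{2(\ell e^{y_0}-r)^2}{\ell^2e^{y_0}}\ge c.\tag{7}$$

Differentiating (2) shows that the left side of (7) equals $y_0\,dr/d\ell$. So $r$ increases with $\ell$, at a rate of order one.

Fix $\varepsilon=d^{-c}$, with $c$ so small that $\varepsilon^{10}\ge\max(e^{-\Gamma},1/d)$. The letter $\zeta$ denotes any quantity of size at most $\varepsilon^{10}d^{o(1)}$.

### 2.2 Messages as functions of the field

We shall follow all fields $\xi\in I$ at once. For a function $t$ on $I$, let

$$\mathcal C(t)(\xi)=[t(\xi)-\xi+1]_0^1.$$

Let $\mathcal M$ be the smallest set of functions that contains the constants $0,1$ and is closed under $(a_1,\dots,a_{d-1})\mapsto\mathcal C(\sum a_i)$. It is countable. Its elements are continuous, and are piecewise of the form $i-j\xi$ with integers $i,j\ge0$.

Let $Y$ be the set of signed measures $\mathbf y$ on $I$ with total mass $y\in J$ and $\|\mathbf y\|\le y_0+2$. Write $\langle\mathbf y,f\rangle=\int f\,d\mathbf y$, and define

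$$\psi(t)=e^{\langle\mathbf y,(t-\xi)_+\rangle},\qquad\chi(t)=e^{\langle\mathbf y,(t-1)_+\rangle}.$$

For any message $a'$ one checks that

$$(t+a'-\xi)_+=(t-\xi)_++(\mathcal C(t)+a'-1)_+,\quad\text{so}\quad\psi(t+a')=\psi(t)\,\chi(\mathcal C(t)+a').\tag{8}$$

The cavity equation for a law $q$ on $\mathcal M$ is

$$q(a)\ \propto\ \mathbb E\big[\psi(t)\mathbf 1\{\mathcal C(t)=a\}\big],\qquad t=a_1+\dots+a_{d-1}.\tag{9}$$

**Lemma 3.** *For $\mathbf y\in Y$, equation (9) has exactly one solution of the form (4). It depends continuously on $\mathbf y$ in the weak topology, and differentiably in total variation. It satisfies $p=\ell+O(1+L|y-y_0|)$ and*

$$\rho=\zeta,\qquad\log(p/d)=p(e^y-1)-\langle\mathbf y,\xi\rangle+\zeta,\tag{10}$$

*where the derivatives of the error terms in $\mathbf y$ are also $\zeta$.*

*The same proof gives existence and uniqueness for (3). Its solution is the law of $a(\eta)$ when $\mathbf y=y\delta_\eta$.*

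*Proof.* Let $M$ be the $(d-1)$-fold product of the measure on the right of (4), and let $\bar M$ be its mass. Suppose that $i$ of the $d-1$ messages equal $1$ and $j$ are soft, so that $i\le t\le i+j$. With $\hat\psi(t)=e^{\langle\mathbf y,t-\xi\rangle}$ we have

$$\psi(t)=e^{y(i-r)_++O(j+1)},\qquad\hat\psi(t)=e^{y(i-r)+O(j+1)}.$$

If $\mathcal C(t)=0$ then $\psi=1$, and otherwise $i+j>r-2$. If $\mathcal C(t)=1$ then $\psi=\hat\psi$, and otherwise $i<r+1$. In all cases, therefore,

$$\big\|\psi(t)\delta_{\mathcal C(t)}-\delta_0-\hat\psi(t)\delta_1\big\|\le e^{g(i-r)+C(j+1)}.$$

By (6), the $M$-integral of this bound is at most

$$\bar M\exp\big(p(e^g-1)-gr+O(1)\big)=\bar Ms_0\zeta.$$

The same estimate holds for first derivatives of the integrated remainder. A derivative in $p$ or $\rho$ fixes one of the $d-1$ messages, and a derivative in $\mathbf y$ inserts a factor of size at most $i+j+r+1$.

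The integral of $\hat\psi$ factorizes:

$$\log\Big(\bar M^{-1}\!\int\hat\psi\,dM\Big)=p(e^y-1)-\langle\mathbf y,\xi\rangle+\int(e^{\langle\mathbf y,a\rangle}-1)\,\rho(da)+\zeta=\log s_0+o(L).\tag{11}$$

So the soft part of (9) reads $\rho=\zeta$, where the right side has derivatives $\zeta$ in $(p,\rho,\mathbf y)$. This is a contraction, and it determines $\rho$ as a function of $(p,\mathbf y)$.

The remaining equation is the second one in (10). Its right side minus its left side has derivative $e^y-1-1/p+\zeta\ge c$ in $p$. By (2), this difference is $O(1+L|y-y_0|)$ at $p=\ell$. Hence there is a unique root, with the stated bound.

Differentiability follows from the implicit function theorem. At fixed $(p,\rho)$ both equations are weakly continuous in $\mathbf y$, by dominated convergence, so their solution is too. ∎

The second moment requires the equation for two copies. It is (9) for a law $q_2$ on $\mathcal M^2$, with $\mathcal C$ acting on each coordinate and with weight $\psi_{\mathbf y^1}(t^1)\psi_{\mathbf y^2}(t^2)$.

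**Lemma 4.** *Let $q_2$ solve the two-copy equation with $\mathbf y^1,\mathbf y^2\in Y$. Suppose that $q_2(\cdot,0)$ and $q_2(0,\cdot)$ have the form (4), and that $d\,q_2(a^1\ne0,\,a^2\ne0)\le\varepsilon$. Then $q_2$ is the product of the two solutions given by Lemma 3.*

*Proof.* Normalize so that $q_2(0,0)=1$, and write $q_2=q_2(\cdot,0)\otimes q_2(0,\cdot)+R$. The signed measure $R$ lives on pairs of non-zero messages, and $\beta=d\|R\|=o(1)$.

Expand the right side of the equation in powers of $R$, and divide by the two masses $\bar M$. The term without $R$ is a product measure $P_0$. It has mass $1-o(1)$ at $(0,0)$, and each of its factors has mass at most $d^{-1+o(1)}$ off $0$.

On $\{\mathcal C(t)\ne0\}$ we have $\psi\le e^{y(i-r)+C(j+1)}$. Inserting $l$ arbitrary messages multiplies this bound by at most $e^{Cl}$. Summing over $l\ge1$ factors $R$, the remaining terms have total variation at most

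- $C\beta$ at $(0,0)$;
- $\beta d^{-1+o(1)}$ where exactly one coordinate is non-zero;
- $\beta d^{-2+o(1)}$ where both are non-zero.

If $P$ denotes the whole right side, the equation gives

$$R(a^1,a^2)=\frac{P(a^1,a^2)P(0,0)-P(a^1,0)P(0,a^2)}{P(0,0)^2}.$$

The numerator vanishes for $P=P_0$. Hence $\|R\|\le\beta d^{-2+o(1)}=d^{-1+o(1)}\|R\|$, and $R=0$. Each factor then solves (9). ∎

### 2.3 Energy and complexity

For the solution $q$ of Lemma 3, define laws on $\mathcal M^d$ and $\mathcal M^2$ by

$$\nu(a_1,\dots,a_d)=z_v^{-1}\psi(t)\prod_iq(a_i),\qquad\mu(a,a')=z_e^{-1}\chi(a+a')q(a)q(a'),$$

where now $t=a_1+\dots+a_d$. Put

$$\Phi(\mathbf y)=\log z_v-\tfrac d2\log z_e,\qquad F_{\mathbf y}(\xi)=\mathbb E_\nu(t-\xi)_+-\tfrac d2\,\mathbb E_\mu(a+a'-1)_+ .$$

The *complexity* is $\Sigma(\mathbf y)=\Phi(\mathbf y)-\langle\mathbf y,F_{\mathbf y}\rangle$. Note that $\Phi(y\delta_\eta)=\Phi(y,\eta)$.

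By (8) and (9), the expression for $\Phi$ is stationary in $q$. Its derivative in $\mathbf y$ is therefore $F_{\mathbf y}$.

Also by (8) and (9), the pair $(a,a')=(\mathcal C(t-a_1),a_1)$ has law $\mu$ under $\nu$. At a given $\xi$, identity (8) shows that $a+a'>1$ if and only if $t>\xi$ and $a'>0$. Hence

$$\mathbb E_\nu[t;\,t>\xi]=d\,\mathbb E_\mu[a';\,a+a'>1].$$

At irrational $\xi$, the same identity holds with $t$ and $a'$ replaced by their derivatives. This gives

$$F_{\mathbf y}(\xi)=\tfrac d2\,\mu(a+a'>1)-\xi\,\nu(t>\xi),\qquad F_{\mathbf y}'(\xi)=-\nu(t(\xi)>\xi)\quad\text{a.e.}\tag{12}$$

Here differentiation under the expectation is justified by monotonicity. In particular $F_{\mathbf y}$ is convex.

At irrational $\xi$, the event $t>\xi$ is the event that $a=1$ or $a+a'>1$. Put $\sigma=p/d$. Since $\rho=\zeta$, we obtain for irrational $\xi$

$$\nu(t>\xi)=\sigma+s_0\zeta,\qquad F_{\mathbf y}(\xi)=\sigma\big(\tfrac12pe^y-\xi\big)+s_0\zeta.\tag{13}$$

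The errors again have derivatives of the same size in $\mathbf y$. The estimate for $F_{\mathbf y}$ extends to all $\xi$ by continuity.

Similarly $z_v/z_e=1+\sigma+s_0\zeta$ and $z_e=1+\sigma^2(e^y-1)(1+\zeta)$. With (10), this gives

$$\Sigma(y\delta_\eta)=\sigma\Big[\log\frac e\sigma-\frac p2(ye^y-e^y+1)\Big]+s_0\zeta.\tag{14}$$

Differentiating (10) and (13), and using (7), we get

$$\partial_y^2\Phi(y,\eta)=\frac1d\Big[\frac{p^2e^y}2-\frac{(pe^y-\eta)^2}{e^y-1-1/p}\Big]+s_0\zeta\ \ge\ cs_0L.\tag{15}$$

Finally, let $\mathbf v=\frac12(\delta_{r-1}-\delta_{r+1})$. It has mass $0$, and $\langle\mathbf v,\xi\rangle=-1$. By (13), $\langle\mathbf v,F_{\mathbf y}\rangle=\sigma+s_0\zeta$. So (10) gives

$$\partial_\theta\big\langle\mathbf v,F_{y\delta_\eta+\theta\mathbf v}\big\rangle\le-c/d\qquad(|\theta|\le1).\tag{16}$$

### 2.4 Why rational fields are avoided

Let $\Theta(\eta)=\min_{y\in J}\Phi(y,\eta)/y$.

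**Lemma 5.** *The minimum is attained at a unique $y(\eta)$, and $\Sigma$ vanishes there. Let $|s-s_0|\le s_0/d$, and let $\eta$ maximize $\Theta(\eta)+\eta s$ on $I$. Then $\eta$ is irrational. For $\mathbf y=y(\eta)\delta_\eta$, the function $F_{\mathbf y}$ is differentiable at $\eta$ with derivative $-s$, and*

$$\eta=r+\zeta,\qquad y(\eta)=y_0+\zeta,\qquad F_{\mathbf y}(\xi)=x_0-\xi s_0+s_0\zeta.$$

*Proof.* We have $\partial_y(\Phi/y)=-\Sigma/y^2$, and $\partial_y\Sigma\le-cs_0L$ by (15). At $y=y_0$, Lemma 3 and (14) give $\Sigma=O(s_0)$. So $\Sigma$ has a unique zero $y(\eta)=y_0+O(1/L)$. This zero is the minimizer, and it is continuous in $\eta$.

At $y=y(\eta)$, equations (14) and (10) are the first two equations of (2) up to errors $\zeta$, with $(\sigma,y,\eta)$ in place of $(s_0,y_0,r)$. Hence $\eta=r(\sigma)+\zeta$ and $y=y_0(\sigma)+\zeta$.

Next interpolate along $\mathbf y_\tau=y((1-\tau)\delta_\eta+\tau\delta_{\eta'})$. By (12),

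$$\frac{\Phi(y,\eta')-\Phi(y,\eta)}y=-\int_0^1\!\!\int_\eta^{\eta'}\nu_{\mathbf y_\tau}(t(\xi)>\xi)\,d\xi\,d\tau.$$

The difference $\Theta(\eta')-\Theta(\eta)$ lies between the values of this expression at $y=y(\eta')$ and at $y=y(\eta)$. Let $\eta'\to\eta$. By the weak continuity in Lemma 3, $\Theta$ has the one-sided derivatives

$$\Theta'(\eta+)=-\nu(t(\eta)>\eta),\qquad\Theta'(\eta-)=-\nu(t(\eta)\ge\eta).$$

Now let $\eta$ be a maximizer. If $\eta>r-1$, then $\nu(t(\eta)\ge\eta)\le s$. By (13) and the monotonicity of $r(\cdot)$, this forces $\eta\le r+\zeta$. In the same way, $\eta<r+1$ forces $\eta\ge r-\zeta$. So $\eta$ is interior, and

$$\nu(t(\eta)\ge\eta)\le s\le\nu(t(\eta)>\eta).$$

Thus both probabilities equal $s$, and $\nu(t(\eta)=\eta)=0$. This gives the derivative of $F_{\mathbf y}$ and $\sigma=s_0(1+\zeta)$. The stated estimates follow.

Suppose that $\eta$ is rational. By (9), $q$ charges every element of $\mathcal M$. From a message with value $\alpha$ at $\eta$ and a suitable number of ones, the recursion produces the fractional part of $\alpha-\eta$. So the fractional parts of all $-j\eta$, $j\ge0$, occur as values at $\eta$. One of them is the fractional part of $\eta$. Adding $\lfloor\eta\rfloor$ ones and filling up with zeros gives $t(\eta)=\eta$ with positive probability. This is a contradiction. ∎

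*Proof of Theorem 1, given Theorem 2.* Near any $s_0$ we have $x(s)=\max_\eta[\Theta(\eta)+\eta s]$. So $x$ is convex, and its one-sided derivatives are maximizers. By Lemma 5 they are irrational.

A maximizer $\eta$ determines $s$ through $s=\nu(t(\eta)>\eta)$. So $x$ is affine on no interval, and is strictly convex. The subgradients of $x$ on any interval therefore include a rational number, which must lie strictly between two one-sided derivatives. The statements about $b$ follow from $b'(m)=x'(s)-d/2$. ∎

## 3. Counting locally optimal partitions

We now work in the configuration model, a uniform pairing of $dN$ half-edges. For fixed $d$ it is simple with probability bounded away from zero, and it is then uniform [16]. So it suffices to prove Theorem 2 in this model.

Put

$$n=s_0N,\qquad k=\varepsilon^3n,\qquad\Delta=\sqrt L,$$

and let $\delta$ be a small constant depending only on $\kappa_1,\kappa_2$. The distance between two sets is the size of their symmetric difference. The function $E_\xi(T)=e(T)-\xi|T|$ is supermodular:

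$$E_\xi(T)+E_\xi(T')\le E_\xi(T\cap T')+E_\xi(T\cup T').$$

### 3.1 Peaks

A set $S$ is a *peak* if $\big||S|-n\big|\le\varepsilon n$ and every other set $T$ within distance $10k$ satisfies either $E_r(T)<E_r(S)$, or $E_r(T)=E_r(S)$ and $|T|>|S|$. Distinct peaks are thus more than $10k$ apart.

To a peak we attach the convex function

$$f_S(\xi)=\frac1N\max_{|T\triangle S|\le10k}E_\xi(T),\qquad\xi\in I.$$

It satisfies $0\le Nf_S(\xi)-E_\xi(S)\le10k$.

A set $S$ is *$j$-isolated* if every subset or superset $T$ with $j\le|T\triangle S|\le\delta n$ satisfies

$$E_r(T)<E_r(S)-4\Delta|T\triangle S|.$$

It is *flat* if $e(T)\le(|T|/n)^2x_0N+L^{3/4}n$ for all $T\subset S$.

**Lemma 6.** *Let $S$ be $j$-isolated with $j\le k$, and let $|\xi-r|\le3\Delta$. Consider $E_\xi$ on the ball of radius $\delta n$ around $S$. Every $T$ whose value is within $\Delta j$ of the maximum has $|T\setminus S|<j$ and $|S\setminus T|<j$.*

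*There is a smallest maximizer $T_\xi$. For $\xi'<\xi<\xi''$ in this range and $T$ within distance $11k$ of $S$,*

$$\begin{aligned}E_\xi(T)&\le E_\xi(T\cap T_{\xi'})-(\xi-\xi')\,|T\setminus T_{\xi'}|,\\ E_\xi(T)&\le E_\xi(T\cup T_{\xi''})-(\xi''-\xi)\,|T_{\xi''}\setminus T|.\end{aligned}\tag{17}$$

*Proof.* If $|T\setminus S|\ge j$, then

$$E_\xi(T)-E_\xi(T\cap S)\le E_\xi(T\cup S)-E_\xi(S)<-\Delta j.$$

The case $|S\setminus T|\ge j$ is symmetric. So the union and intersection of two maximizers lie in the ball, and by supermodularity they are maximizers.

For (17), use $E_{\xi'}(T)-E_{\xi'}(T\cap T_{\xi'})\le E_{\xi'}(T\cup T_{\xi'})-E_{\xi'}(T_{\xi'})\le0$ and the symmetric inequality. ∎

In particular, $T_\xi$ decreases with $\xi$, and $T_r$ is a peak if its size is within $\varepsilon n$ of $n$.

### 3.2 First moment estimates

Let $K_{uw}\ge0$ be symmetric, bounded by $C$, and zero outside $U\times U$, where $|U|\le4n$. Then

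$$\mathbb E\exp\Big(\sum_{uw\in E(G)}K_{uw}\Big)\le\exp\Big(\frac d{2N}\sum_{u,w}(e^{K_{uw}}-1)+\zeta n\Big).\tag{18}$$

To see this, expand the product of the factors $1+(e^K-1)$. Any $j$ disjoint pairs of half-edges in $U$ are all present with probability at most $(dN-d|U|)^{-j}$.

**Lemma 7.** *Let $|y-y_0|\le\varepsilon^9$. Let $S,S'$ have sizes within $\varepsilon n$ of $n$ and $|S\cap S'|\le\delta n$. We also allow $S'=\emptyset$. Let $Q$ be the bound (18) for $K=y\mathbf 1_{S\times S}+y\mathbf 1_{S'\times S'}$, so that*

$$\log Q=\frac d{2N}\Big[(|S|^2+|S'|^2)(e^y-1)+|S\cap S'|^2(e^y-1)^2\Big]+\zeta n.$$

*Then for $j\ge\varepsilon k$,*

$$\mathbb E\big[e^{ye(S)+ye(S')};\ S\text{ is not $j$-isolated}\big]\le Qe^{-cjL}.$$

*If $S'=\emptyset$, then also $\mathbb E[e^{ye(S)};\ S\text{ is not flat}]\le Qe^{-n}$.*

*Proof.* Consider a violating set $T$ at distance $i\in[j,\delta n]$ from $S$.

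If $T\supset S$, then $e(T)-e(S)\ge(r-4\Delta)i$. Add $g$ to $K$ on $T^2\setminus S^2$ and apply Markov's inequality and (18). Relative to $Q$, this gives the factor

$$\exp\big(i[\ell(e^g-1)-gr+O(\delta L)]\big).$$

There are at most $(eN/i)^i$ such sets.

If $T\subset S$, then $e(S)-e(T)\le(r+4\Delta)i$. Subtract $y-g$ from $K$ on $S^2\setminus T^2$, which keeps $K\ge0$. This gives the factor $\exp(i[-\Gamma+O(\delta L)])$. There are at most $(2en/i)^i$ such sets.

By (6), in both cases the total is at most

$$\exp\big(i[\log(2en/i)-\Gamma+O(\delta L)]\big).$$

Since $\log(n/i)\le4\log(1/\varepsilon)\le0.4\,\Gamma$, this is at most $e^{-ciL}$ for small $\delta$. Now sum over $i$.

For flatness, add $L^{-1/2}$ to $K$ on $T^2$. A union bound over $T\subset S$ gives the factor $\exp(O(n)-L^{1/4}n)$. ∎

We shall weight each peak by a function of $f_S$. Let $f_0(\xi)=x_0-\xi s_0$. A functional $\Lambda$ on convex functions on $I$ is *admissible* if it has the following two properties.

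**(A1)** There is a map $f\mapsto\mathbf y[f]\in Y$, continuous from the uniform to the weak topology, such that

$$\Lambda(f')-\Lambda(f)=\int_0^1\big\langle\mathbf y[f+\tau(f'-f)],\,f'-f\big\rangle\,d\tau.$$

**(A2)** There is $\bar y$ with $|\bar y-y_0|\le\varepsilon^9$ such that every affine $f$ of slope $-\sigma$, with $|\sigma-s_0|\le\varepsilon s_0$, satisfies

$$\Lambda(f)\le\Lambda(f_0)+\bar y\,(f(r)-f_0(r))-dL(\sigma-s_0)^2+\varepsilon^3s_0.$$

By (A1), $\Lambda$ is $C$-Lipschitz in the uniform norm. Define

$$Z_N=\mathbb E\sum_Se^{N\Lambda(f_S)},\qquad Z^{(2)}_N=\mathbb E\sum_{|S\cap S'|\le\delta n}e^{N\Lambda(f_S)+N\Lambda(f_{S'})},$$

where the sums run over peaks.

A peak is *good* if it is $k$-isolated and its size is within $\varepsilon n/2$ of $n$. A pair is *good* if both peaks are good and $|S\cap S'|\le\varepsilon^2n$.

**Lemma 8.** *For admissible $\Lambda$ and large $N$:*

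1. *$Z_N\ge e^{N\Lambda(f_0)-k}$.*
2. *Peaks that are not good or not flat contribute at most $e^{N\Lambda(f_0)-2k}$ to $Z_N$.*
3. *Pairs that are not good contribute at most $e^{2N\Lambda(f_0)-3k}$ to $Z_N^{(2)}$.*

*Proof.* (1) Let $|S_0|=\lfloor n\rfloor$, $H=d|S_0|$ and $j=\lfloor x_0N\rfloor$. With falling factorials,

$$\mathbb P(e(S_0)=j)=\frac{(H)_{2j}}{2^jj!}\,\frac{(dN-H)_{H-2j}}{\prod_{i=1}^{H-j}(dN-2i+1)}=\frac1{j!}\Big(\frac{H^2}{2dN}\Big)^je^{-H^2/(2dN)}\,e^{\zeta n}.$$

Since $\Psi(s_0,y_0)=y_0x_0$, the expected number of such sets is $e^{\zeta n}$. By Lemma 7, this remains true if we require them to be $\varepsilon k$-isolated.

By Lemma 6, each such set lies within distance $2\varepsilon k$ of a peak $S$. Isolation shows that adding at most $\varepsilon k$ vertices to $S_0$ gains at most $O(L\varepsilon k)$ edges. Hence $N\|f_S-f_0\|_\infty=O(L\varepsilon k)$. Each peak arises from at most $e^{O(L\varepsilon k)}$ sets $S_0$. As $L\varepsilon=o(1)$, the claim follows.

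(2) By (A2), a peak of size $\sigma N$ has weight at most

$$\exp\Big(N\Lambda(f_0)+\bar y\big(E_r(S)-Nf_0(r)\big)-NdL(\sigma-s_0)^2+Ck\Big).$$

Sum this over all sets of that size and apply (18). The function $\Psi(\sigma,y_0)-y_0(r\sigma+f_0(r))$ has a double zero at $s_0$, and its second derivative is $O(d)$. The sum is therefore at most

$$\exp\Big(N\Lambda(f_0)-\tfrac12NdL(\sigma-s_0)^2+Ck\Big).$$

This disposes of the sizes with $|\sigma-s_0|>\varepsilon s_0/2$. By Lemma 7, failure of isolation or of flatness costs a further factor $e^{-ckL}$.

(3) Among pairs of given sizes, the fraction with overlap $\omega n$ is at most $(Cs_0/\omega)^{\omega n}$. The overlap multiplies $Q$ by at most $e^{C\omega^2Ln}$. For $\varepsilon^2\le\omega\le\delta$, the product of these two factors is at most $e^{-c\varepsilon^2Ln}$. For $\omega\le\varepsilon^2$, the second factor is at most $e^k$, and we argue as in (2). ∎

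### 3.3 The cavity computation

Let $\mathbb P_N$ be the law of $(G,S)$ proportional to the terms of $Z_N$. Define

$$Y_\Lambda=\big\{\mathbf y\in Y:\ \mathbf y=\mathbf y[F_{\mathbf y}],\ \ |\langle\mathbf v,F_{\mathbf y}\rangle-s_0|\le\varepsilon s_0\big\}.$$

Let $\phi_-$ and $\phi_+$ be the infimum and supremum of $\Sigma(\mathbf y)+\Lambda(F_{\mathbf y})$ over $Y_\Lambda$.

**Proposition 9.** *For admissible $\Lambda$,*

$$\phi_--o_N(1)\le\frac1N\log Z_N\le\phi_++o_N(1),\qquad\frac1N\log Z^{(2)}_N\le2\phi_++o_N(1).$$

*Under $\mathbb P_N$, every subsequential limit of $f_S$ belongs almost surely to $\{F_{\mathbf y}:\mathbf y\in Y_\Lambda\}$.*

*Proof.* We treat one peak first. By Lemma 8, we may restrict to the event that it is good.

**Step 1. Bounded modifications.** Let $G'$ be obtained from $G$ by changing a bounded number of edges and vertices. This changes every $E_\xi(T)$ by a bounded amount, whereas Lemma 6 has a margin $\Delta k\to\infty$. So the maximizers for $G'$ in the same ball stay within distance $3k$ of $S$, and (17) holds for them too.

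In particular, $G'$ has a unique peak $S'$ within distance $3k$ of $S$. The set $S$ can be recovered from $G$ and $S'$, as the only peak of $G$ near $S'$. If $j$ edges are replaced by $j$ others, the weight changes by a factor of at most $e^{Cj}$.

**Step 2. The undecided vertices form small trees.** Put

$$A=T_{r+\Delta},\qquad B=T_{r-\Delta},\qquad W=B\setminus A,$$

so that $|W|\le2k$. We claim that for each fixed $j\ge1$ and large $N$, the expected number of paths of length $j$ in $G[W]$ is at most $N\varepsilon^{2j}$.

Given such a path, switch each of its edges with another oriented edge of $G$. There are $(1-o_N(1))(dN)^j$ ways to do so. In the new graph $G'$, the sets $A$ and $B$ are within $4j$ of optimal at their respective fields. By (17) for $G'$, all but $8j/\Delta$ vertices of $W$ lie in

$$W^+=T'_{r-2\Delta}\setminus T'_{r+2\Delta}.$$

This set is determined by $(G',S')$ and has size at most $6k$.

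To undo the switching, it suffices to name the vertices and half-edges of the path. Given $(G',S')$, the number of choices is at most

$$2^{j+1}N^{j+1}(6k/N)^{j-8j/\Delta}\,d^{2j}.$$

So the expected number of paths is at most

$$N\big(Cd\,(6k/N)^{1-8/\Delta}\big)^j=N(\varepsilon^3d^{o(1)})^j,$$

which proves the claim. The same switching shows that the expected number of cycles of any fixed length in $G$ is bounded in $N$.

Hence, with probability tending to one, balls of fixed radius around finitely many random vertices are disjoint trees. Moreover, the sizes of the components of $G[W]$ that meet these balls are tight.

**Step 3. Messages.** For an oriented edge $w\to u$, delete the edge. Let $a_{w\to u}(\xi)$ be the increase in $\max E_\xi(T)$ when a reward $1$ is paid for $w\in T$. The maximum is over $T$ within distance $10k$ of $S$. If this function is not in $\mathcal M$, replace it by $0$.

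Choose a bounded number of random vertices and edges. Remove the chosen vertices and cut the chosen edges. Call the vertices left with a free half-edge *ports*. Now reglue in any way: join ports to each other or to inserted vertices, and give rewards $1$ to unused ports or to inserted vertices.

Each remaining vertex loses at most one edge, and gains at most one edge or reward. By (17), for $\xi\in I$, deleting from $T$ the remaining vertices outside $B$ gains at least $\Delta-1$ per vertex in $G$. It therefore gains at least $\Delta-2$ per vertex after regluing. The same holds for adding the missing vertices of $A$. So every maximizer lies between $A$ and $B$ on the remaining vertices.

The optimization thus splits over the components of $W$ in the cut graph. By Step 2, with probability tending to one, each component containing a port is a tree and contains no other port. Optimizing over these trees gives the following facts.

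- Each port carries the same message before and after regluing. It is $1$ if the port is in $A$, and $0$ if it is outside $B$. Otherwise it is computed by $\mathcal C$ along its tree. The law of this message is therefore tight on $\mathcal M$.
- The reglued optimum is that of the cut graph, plus $(a+a'-1)_+$ for each joined pair of ports, plus $(t-\xi)_+$ for each inserted vertex. Here $t$ is the sum of the messages and rewards that the vertex receives.
- At a random vertex $u$, we have $a_{u\to w}=\mathcal C(t_u-a_{w\to u})$.
- The number of other messages changed by regluing is tight.

**Step 4. The limit solves the cavity equation.** Let $\hat\nu$ be the empirical law of the $d$ messages entering a vertex, listed in random order. Let $\hat\mu$ be the empirical law of the two messages on an oriented edge. Pass to a subsequence along which $(f_S,\hat\nu,\hat\mu)$ converges in law to $(f,\nu,\mu)$. Let $\psi,\chi$ be the weights for $\mathbf y=\mathbf y[f]$.

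Choose a random vertex, with incoming messages $c_1,\dots,c_d$. Choose also $d$ random oriented edges, with messages $(a_i,a_i')$. For every $i$, exchange the ports carrying $c_i$ and $a_i$. This is an involution on marked graphs, and it changes $(f_S,\hat\nu,\hat\mu)$ by $o_N(1)$ in probability. By Step 3 and (A1), it multiplies the weight by

$$(1+o_N(1))\,\frac{\psi(\sum a_i)\prod_i\chi(c_i+a_i')}{\psi(\sum c_i)\prod_i\chi(a_i+a_i')}.$$

Test this against bounded continuous functions of $(f_S,\hat\nu,\hat\mu)$. It follows that almost surely

$$\frac{\nu(c_1,\dots,c_d)}{\psi(\sum c_i)}\ \prod_i\frac{\mu(a_i,a_i')}{\chi(a_i+a_i')}$$

is symmetric under exchanging $(c_i)$ with $(a_i)$. Summing over the $a_i'$ gives $\nu\propto\psi\,q^{\otimes d}$ for a law $q$.

By Step 3, $\mu$ is the law of $(\mathcal C(c_2+\dots+c_d),c_1)$ under $\nu$. So (8) gives $\mu\propto\chi\cdot(\hat q\otimes q)$, where $\hat q$ is the normalized right side of (9). Since $\mu$ is symmetric, $\hat q=q$.

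Under $\mu$, a message equals $1$ with probability $s_0(1+O(\varepsilon))$, and it is soft with probability at most $2\varepsilon^3s_0$. The factor $\chi$ lies in $[e^{-C},e^C]$, and it equals $1$ unless both messages are non-zero. Hence $q$ agrees with the marginal of $\mu$ up to a factor $1+O(s_0)$. So $q$ has the form (4), and it is the solution of Lemma 3.

For irrational $\xi$, the maximizer $T_\xi$ is unique. By Step 3, a random vertex belongs to it exactly when $t>\xi$, and a random edge lies inside it exactly when $a+a'>1$. Therefore (12) gives $f=F_{\mathbf y}$.

Finally, $\langle\mathbf v,f_S\rangle$ is the average of $|T_\xi|/N$ over $I$, so it is within $\varepsilon s_0$ of $s_0$. Thus $\mathbf y\in Y_\Lambda$.

**Step 5. Adding and removing two vertices.** Take a pairing on $N$ vertices and an ordered list of $d$ distinct oriented edges. Cut these edges, attach their tails to one new vertex, and attach their heads to another. This is a bijection onto the pairings on $N+2$ vertices in which no edge has both ends among the two new vertices.

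The number of lists is $(1+o_N(1))(dN)^d$, and so is the ratio of the total numbers of pairings. By Step 1, $Z_{N+2}/Z_N$ is at least the $\mathbb P_N$-mean of the weight ratio on good peaks, up to $o_N(1)$.

By Steps 3 and 4 and (A1), this mean, conditional on the limit $(f,\nu,\mu)$, tends to

$$e^{2\Lambda(f)-2\langle\mathbf y,f\rangle}\ \mathbb E_{\mu^{\otimes d}}\frac{\psi(\sum a_i)\,\psi(\sum a_i')}{\prod_i\chi(a_i+a_i')}=e^{2\Lambda(f)-2\langle\mathbf y,f\rangle}\,\frac{z_v^2}{z_e^d}=e^{2\Sigma(\mathbf y)+2\Lambda(F_{\mathbf y})}.$$

Hence $Z_{N+2}/Z_N\ge e^{2\phi_-}-o_N(1)$.

Conversely, remove two random vertices under $\mathbb P_N$ and join their ports in pairs. The mean of $\prod\chi/(\psi\psi)$ under $\nu\otimes\nu$ is $z_e^d/z_v^2$. Hence $Z_{N-2}/Z_N\ge e^{-2\phi_+}-o_N(1)$. The bounds on $Z_N$ follow by telescoping.

**Step 6. Two peaks.** Consider those $N$ for which $Z_N^{(2)}\ge e^{2N\Lambda(f_0)-2k}$. For them, Lemma 8 shows that the pair is good with probability $1-o_N(1)$ under the law proportional to the terms of $Z_N^{(2)}$.

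Steps 1–3 apply to each peak. Step 4 applies to pairs of messages, and gives a solution $q_2$ of the two-copy equation. The two sets $B$ intersect in at most $\varepsilon^2n+2k$ vertices. So the comparison of $q_2$ with the marginal of $\mu$ verifies the hypotheses of Lemma 4.

Thus $q_2$ is a product, with $\mathbf y^1,\mathbf y^2\in Y_\Lambda$. Removing two vertices now gives

$$Z^{(2)}_N\le(e^{4\phi_+}+o_N(1))\,Z^{(2)}_{N-2}.$$

For all other $N$ we already have $Z^{(2)}_N\le e^{2N\phi_+}$. Indeed, Lemma 8(1) and the bound on $Z_N$ give $\phi_+\ge\Lambda(f_0)-\varepsilon^3s_0$. Induction on $N$ completes the proof. ∎

## 4. Exactness of the 1RSB formula

We now prove Theorem 2. Fix $s$ with $|s-s_0|\le s_0/d$, and let $x^*$ be the right side of (5). By Lemma 5, $x^*=x_0+s_0\zeta$. Below, $\gamma>0$ is an arbitrarily small number, chosen after $d$.

### 4.1 No partition is cheaper

For convex $f$, put

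$$\Omega(f)=\min_{\xi\in I}\big[f(\xi)+\xi s+\gamma(\xi-r)^2\big].$$

The minimizer $\eta(f)$ is unique and continuous in $f$, so $\Omega$ has derivative $\delta_{\eta(f)}$. Choose a $C^1$ function $\lambda$ with $\lambda'\in J$ and

$$\min_{y\in J}yu-\gamma\le\lambda(u)\le\min_{y\in J}yu.$$

Set $\Lambda(f)=\lambda(\Omega(f)-x^*)$. Then (A1) holds, and each $\mathbf y[f]$ has the form $y\delta_\eta$.

For affine $f$ of slope $-\sigma$, we have $\Omega(f)\le f(r)+rs-|\sigma-s|+\gamma$. Together with $\Lambda(f_0)\ge-s_0\zeta-\gamma$, this gives (A2) with $\bar y=y_0$.

Let $\mathbf y=y\delta_\eta\in Y_\Lambda$, and put $F=F_{\mathbf y}$ and $y^*=y(\eta)$. By the convexity (15),

$$\Sigma(\mathbf y)\le\Phi(y^*,\eta)-y^*F(\eta).$$

Also $\Lambda(F)\le y^*(F(\eta)+\eta s+\gamma-x^*)$. Adding these inequalities,

$$\Sigma(\mathbf y)+\Lambda(F)\le y^*\big(\Theta(\eta)+\eta s-x^*+\gamma\big)\le C\gamma.$$

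By Proposition 9, $Z_N\le e^{C\gamma N}$ for large $N$.

Fix $\gamma'>0$, and suppose that $|S_0|=\lfloor sN\rfloor$ and $e(S_0)\ge(x^*+\gamma')N$. By Lemma 7 and Markov's inequality, the expected number of such sets that are not $k$-isolated is at most $e^{\zeta n-ckL}$, which tends to zero.

If $S_0$ is $k$-isolated, Lemma 6 gives a nearby peak $S$ with $Nf_S(\xi)\ge E_\xi(S_0)$ for all $\xi\in I$. Then $\Omega(f_S)\ge x^*+\gamma'$, so $\Lambda(f_S)\ge c\gamma'-\gamma$. For $\gamma$ small compared with $\gamma'$, the bound on $Z_N$ shows that such a peak exists with probability $o_N(1)$. This proves the upper bound in (5).

### 4.2 The predicted cost is attained

Let $\eta$ be a maximizer in (5), and put $y=y(\eta)$ and $F=F_{y\delta_\eta}$. By Lemma 5,

$$\Sigma(y\delta_\eta)=0,\qquad F'(\eta)=-s,\qquad F(\eta)+\eta s=x^*.$$

Let $\pi$ be the even function with $\pi(0)=0$ and $\pi'(u)=\min(4dLu,1)$ for $u\ge0$. Set

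$$\Lambda(f)=yf(\eta)-\pi(\langle\mathbf v,f-F\rangle).$$

Condition (A1) holds with $\mathbf y[f]=y\delta_\eta+\theta\mathbf v$ and $|\theta|\le1$. For $|u|\le2\varepsilon s_0$ we have $\pi(u)=2dLu^2$. So the estimates of Lemma 5 give (A2) with $\bar y=y$.

Suppose that $\mathbf y=y\delta_\eta+\theta\mathbf v\in Y_\Lambda$, and put $u=\langle\mathbf v,F_{\mathbf y}-F\rangle$. Then $|u|\le2\varepsilon s_0$, so $|\theta|=4dL|u|$. On the other hand, (16) gives $|u|\ge c|\theta|/d$. Hence $\theta=0$.

Proposition 9 now gives

$$\frac1N\log Z_N\to\Lambda(F),\qquad\limsup_{N\to\infty}\frac1N\log Z_N^{(2)}\le2\Lambda(F),$$

and $f_S\to F$ in probability under $\mathbb P_N$.

Let $X$ be the number of good flat peaks with $\|f_S-F\|_\infty\le\gamma$. Each has weight $e^{N(\Lambda(F)+O(\gamma))}$. By Lemma 8(2) and the convergence of $f_S$, we get $\mathbb EX\ge e^{-C\gamma N}$.

We split the ordered pairs counted by $X^2$ into three classes.

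*Nearly disjoint pairs.* Pairs with $|S\cap S'|\le\delta n$ contribute at most $e^{C\gamma N}$ to $\mathbb EX^2$, by the bound on $Z_N^{(2)}$.

*Close pairs.* A good peak is the smallest maximizer of $E_r$ in its ball of radius $\delta n$, by Lemma 6. So $|S\triangle S'|\le\delta n$ implies $S=S'$. These pairs contribute $\mathbb EX$.

*Intermediate pairs.* The remaining pairs have $|S\cap S'|=\omega n$ with $\delta\le\omega\le1-\delta/3$. The number of pairs of sets with this overlap is at most $\exp((2-\omega+o(1))Ln)$.

Each of the two peaks contains at least $x_0N-o(1)Ln$ edges. By flatness, at least $(2-\omega^2)x_0N-o(1)Ln$ edges lie inside $S$ or inside $S'$. Apply (18) with $K=y_0$ on $S^2\cup S'^2$. By (2), this event has probability at most $\exp(-(2-\omega^2-o(1))Ln)$.

The product of the two bounds is $\exp(-(\omega-\omega^2-o(1))Ln)$. So these pairs contribute $o_N(1)$.

The Cauchy–Schwarz inequality now gives $\mathbb P(X>0)\ge e^{-C\gamma N}$.

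On this event, take a peak counted by $X$ and its maximizer $T_\eta$. The number $-|T_\eta|/N$ is a subgradient of $f_S$ at $\eta$, and $F$ is differentiable there. Hence $|T_\eta|/N$ and $e(T_\eta)/N$ are arbitrarily close to $s$ and $x^*$ when $\gamma$ is small. Correcting the size to $\lfloor sN\rfloor$ loses at most $d$ edges per vertex.

Let $X^*=\max_{|S|=\lfloor sN\rfloor}e(S)$. We have shown that for every $\gamma'>0$ and all sufficiently small $\gamma$,

$$\mathbb P\big(X^*\ge(x^*-\gamma')N\big)\ge e^{-C\gamma N}\quad\text{for large }N.$$

A switching changes $X^*$ by at most $2$. The concentration inequality for random pairings [16, Theorem 2.19] therefore gives

$$\mathbb P(|X^*-\mathbb EX^*|\ge u)\le2e^{-u^2/(4dN)}.$$

Letting $\gamma\to0$ and then $\gamma'\to0$, we obtain $\liminf\mathbb EX^*/N\ge x^*$. Concentration and Section 4.1 give $X^*/N\to x^*$ in probability. This proves Theorem 2, and with it Theorem 1. ∎

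## 5. Discussion

First order transitions in graph partitioning do not require fluctuating degrees. On random regular graphs of large degree, in the range (1), they are dense, and the field conjugate to the magnetization is never rational. At each cusp, two different fields give 1RSB solutions with the same magnetization and the same cost. Fixing the magnetization therefore does not always fix the field, even in the exact solution.

The proof uses large $d$ and the scale $s\asymp(\log d)/d$, where the undecided vertices do not percolate. It gives no explicit value of $d_0$, and no algorithm for finding the optimal partition. It also does not cover small degrees or the bisection point $m=0$. At that point the symmetric value of the field is $h=0$, which is rational. It would be interesting to know whether this value is skipped as well.
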